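# Learning Mixtures of Two Product Distributions with Small Sample: The Sharp Threshold for Every Frequency Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of $n$ individuals is drawn from two product distributions on $\{0,1\}^K$ with unknown frequencies, and must be split by origin. Zhou (2008) gave a sufficient condition in terms of the mean squared frequency difference $\gamma$. We determine the threshold, including its constant, as a function of the whole distribution $\pi$ of frequency pairs. Let $\Lambda$ be the Chernoff information between the posterior mean frequencies that a labelled sample would give. A single estimator, which does not know $\pi$, misplaces about $ne^{-\Lambda}$ individuals, and recovers the partition once $\Lambda$ exceeds $\ln n$. When the frequencies are drawn from $\pi$, no estimator does better, even if it knows $\pi$. Both statements hold up to factors $1\pm\varepsilon$ in the exponent and in the sample size. The number of features is unrestricted, and they may be rare or common, sparse or dense.

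## 1 Introduction

Suppose that $n$ people from two populations are genotyped at $K$ markers. Neither their origins nor the allele frequencies are known. The sample may be too small to estimate any single frequency difference, but this can be offset by reading more markers. We ask exactly how many are needed.

**Statistical Model:** Feature $j$ has a pair of frequencies $(p_j,q_j)\in[0,1]^2$. Given these, we draw $N_1$ individuals from $P=\bigotimes_j\mathrm{Ber}(p_j)$ and $N_2$ from $Q=\bigotimes_j\mathrm{Ber}(q_j)$, independently. The $n=N_1+N_2$ individuals are presented unlabelled, in uniformly random order. The *spectrum* $\pi$ is the distribution of the frequency pairs, in one of two senses.

- In the *fixed model* the pairs are deterministic, and $\pi$ is their empirical distribution.
- In the *random model* the pairs are drawn independently from $\pi$.

Both $\pi$ and $K$ may depend on $n$. For a constant $\beta\in(0,1/2]$ we assume
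$$N_1,N_2\ge\beta n,\qquad |p-q|\le1-\beta\quad\pi\text{-almost surely}.\tag{1}$$
An estimator outputs two parts. We write $\mathrm{err}$ for the number of misplaced individuals under the better naming of the parts.

Let $\gamma=\mathbf E_\pi(p-q)^2$ and $N_1=N_2=N$. Zhou (2008, Theorem 1) proved that the maximum balanced cut with Hamming weights has $\mathrm{err}=0$ with probability $1-1/\mathrm{poly}(N)$ if
$$K=\Omega(\ln N/\gamma)\quad\text{and}\quad KN=\Omega(\ln N\log\log N/\gamma^2).$$

We replace $\gamma$ by a finer quantity. For $0<s<1$ put
$$d_s(p,q)=-\ln\big(p^{1-s}q^s+(1-p)^{1-s}(1-q)^s\big).$$
Draw $(p,q)\sim\pi$, and then independently $a\sim\mathrm{Bin}(m_1,p)$ and $b\sim\mathrm{Bin}(m_2,q)$. Define
$$\Lambda(m_1,m_2)=K\sup_{0<s<1}\mathbf E\,d_s\big(\mathbf E[p\mid a,b],\ \mathbf E[q\mid a,b]\big).\tag{2}$$
Fix $\varepsilon\in(0,1/2)$ and let $\Lambda^\pm=\Lambda(\lfloor(1\pm\varepsilon)N_1\rfloor,\lfloor(1\pm\varepsilon)N_2\rfloor)$.

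**Theorem 1.** *There are an estimator and constants $c,C>0$, depending only on $\varepsilon$ and $\beta$, with the following property. In both models, for all $n$, $K$ and $\pi$ satisfying (1),*
$$\Pr\big[\mathrm{err}\le ne^{-(1-\varepsilon)\Lambda^-}\big]\ge1-Ce^{-c\min(n,\Lambda^-)}.$$
*In particular, if $(1-\varepsilon)\Lambda^->\ln n$, the partition is recovered exactly with probability at least $1-Cn^{-c}$.*

**Theorem 2.** *Assume (1) and let $n\to\infty$. Let $\ell\ge\Lambda^+$ satisfy $\ell\to\infty$ and $R:=ne^{-(1+\varepsilon)\ell}\ge1$. Then every estimator, even one that knows $\pi,N_1,N_2$, has $\Pr[\mathrm{err}\le R]\to0$ in each of these settings:*

*(a) the random model;*

*(b) the fixed model with the features listed in uniformly random order, provided $|\mathrm{supp}\,\pi|\ln(K+1)\le R$.*

In particular, suppose $(1+2\varepsilon)\Lambda^+\le\ln n$. Then exact recovery fails with probability tending to one in the random model, and also in setting (b) if $|\mathrm{supp}\,\pi|\ln(K+1)=n^{o(1)}$. The random order in (b) makes no difference to an estimator that treats features symmetrically, such as the maximum cut or our estimator.

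So the threshold is $\Lambda=\ln n$, for each spectrum separately. Keeping only the second moment of $\pi$ gives a condition comparable with Zhou's.

**Corollary 3.** *Let $N_1=N_2=N$ and let the frequencies be arbitrary. Exact recovery is possible with probability $1-1/\mathrm{poly}(N)$ if*
$$K\ge(1+\varepsilon)\Big(\frac2\gamma+\frac1{N\gamma^2}\Big)\ln N.\tag{3}$$

Condition (3) is the sharp Gaussian minimax threshold of Ndaoud (2022) at noise variance $1/4$. Our contribution is to go below such worst-case conditions whenever the spectrum allows it. The table gives leading-order values of $K$, derived in Appendix C. In the first row, $Z$ is standard normal and $\xi$ has a fixed bounded law with $\mathbf E\xi^2=\tau>0$.

| Spectrum | This paper | Condition (3) |
|---|---|---|
| $p,q=\frac12(1\pm\xi/\sqrt{2N})$ | threshold $4N\ln N/\omega$, where $\omega=\mathbf E\big(\mathbf E[\xi\mid\xi+Z]^2\big)$ | $\omega$ replaced by the strictly smaller $\tau^2/(1+\tau)$ |
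| $(1/N,0)$ or $(0,1/N)$, equally likely | threshold $2N\ln N/(1-e^{-1})$ | $N^3\ln N$ |
| $(p-q)^2=10\ln N/N$ with probability $1/N$, otherwise $p=q$ | $N^2/5$ suffices | $N^3/(100\ln N)$ |

Our estimator is not the maximum cut, but it is also an exhaustive search, over $e^{O(n)}$ candidates. We make no claim of polynomial running time. For fixed lists with many distinct pairs we prove only the upper bound. The slack in the sample size in Theorem 1 cannot be removed (Appendix C).

### 1.1 Related Work

The tradeoff between $n$ and $K$ was studied by Chaudhuri et al. (2007), Zhou (2008) and Blum et al. (2009). Royer (2017), Giraud and Verzelen (2019) and Zhou (2023) analysed semidefinite relaxations for sub-Gaussian mixtures. In our notation, this line of work gives error exponents of order $\min(K\gamma,KN\gamma^2)$, so the factor $\log\log N$ was already known to be unnecessary. Ndaoud (2022) found the sharp minimax constant for two spherical Gaussians. Giraud and Verzelen, and Ndaoud, compare clustering with a supervised problem whose centres are unknown, as we do in (2).

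A second line of work obtains Chernoff or Rényi exponents equal to those for known parameters (Zhou and Amini, 2020; Dreveton et al., 2024; Lyu and Gu, 2025). Closest to our model is the efficient algorithm of Lyu and Gu, which allows several classes. Their Theorem 2 assumes frequencies bounded away from $0$ and $1$, $K\le\mathrm{poly}(N)$, and $\gamma\gg\sqrt{\ln N/N}$. Sparse mean differences have been treated separately (Azizyan et al., 2013; Jin et al., 2017), as have rare features (Ndaoud et al., 2022).

Competing with a rule that knows the prior is the programme of Robbins (1956). Greenshtein and Park (2009) and Dicker and Zhao (2016) applied it to supervised high-dimensional classification.

Several of our tools are borrowed. Lemma 7 simulates a channel by rejection sampling with shared randomness, as in Harsha et al. (2010). The logarithmic statistic in Definition 9 follows Catoni (2012) and Waudby-Smith and Ramdas (2024), and taking a quantile to gain uniformity is the median-of-means device. Lemma 15 is the tilting argument of Shannon et al. (1967). The chain-rule step in Section 7 is as in Yang and Barron (1999).

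## 2 Preliminaries and Definitions

Constants $c,C>0$ depend only on $\varepsilon,\beta$ and may change between lines. Fix $\eta\le\varepsilon/20$ with $1/\eta$ an even integer. Put $\mathcal S=\{\eta,2\eta,\dots,1-\eta\}$ and $V(p)=p(1-p)$.

The function $d_s(p,q)$ is nonnegative, concave in $s$, and convex in $(p,q)$. It is at most $\ln(1/\beta)$ when $|p-q|\le1-\beta$, a condition that posterior means inherit from (1). Posterior means form a martingale as observations are added, so $\Lambda$ is nondecreasing in both arguments.

**Lemma 4.** *If $\psi\ge0$ is concave on $(0,1)$, then $\max_{\mathcal S}\psi\ge(1-2\eta)\sup\psi$.*

*Proof.* For $t\le1/2$, let $s$ be the least grid point with $s\ge t$. Then $\psi(s)\ge\frac{1-s}{1-t}\psi(t)\ge(1-2\eta)\psi(t)$. The case $t>1/2$ is symmetric. ∎

We need a version of $d_s$ with bounded log-odds.

**Definition 5.** For $s\in\mathcal S$ let
$$J(w;p,q)=-(1-s)\ln(1-p+pe^{-sw})-s\ln(1-q+qe^{(1-s)w}).$$
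For a constant $W$, let $\bar d_s(p,q)=\max_{|w|\le W}J(w;p,q)$, and let $w$ be the maximizer of least absolute value. The *factors* of $(p,q)$ are the functions on $\{0,1\}$
$$f(x)=\frac{e^{-swx}}{1-p+pe^{-sw}},\qquad g(x)=\frac{e^{(1-s)wx}}{1-q+qe^{(1-s)w}}.$$
They have mean one under $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ respectively. Hence $f(x)=1+\alpha(x-p)$ and $g(x)=1+\alpha'(x-q)$ for some *slopes* $\alpha,\alpha'$.

**Lemma 6.** *There is $W=W(\varepsilon,\beta)$ such that, for all $s\in\mathcal S$:*

*(i) $\bar d_s$ is convex, $0\le\bar d_s\le W$, $f^{1-s}g^s\equiv e^{\bar d_s}$, and $f,g,|\alpha|,|\alpha'|\le e^W$;*

*(ii) $\alpha^2V(p)+\alpha'^2V(q)\le C\bar d_s(p,q)$;*

*(iii) $\bar d_s(p,q)\ge(1-\eta)d_s(p,q)$ whenever $|p-q|\le1-\beta$.*

The proof is in Appendix A.

## 3 The Approach

We build a list of $e^{O(n)}$ classifiers from most of the sample. We then choose among them using a small unlabelled validation set.

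### 3.1 Key Idea: Pooling the Features into $O(n)$ Bins

The posterior means in (2) could be estimated by pooling features with equal counts. However, there are order $n^2$ pairs of counts, and estimating the frequencies of each pool can cost order $1/n$ in the exponent. The next lemma reduces the number of pools to $O(n)$, at the price of a small fraction of the sample.

Let $H(a\mid A)$ be the probability of seeing $a$ ones when $m$ bits are drawn without replacement from $u$ bits containing $A$ ones.

**Lemma 7.** *Let $1\le m\le(1-\varepsilon/2)u$. There are a random map $\sigma:\{0,\dots,u\}\to\{0,\dots,m\}\cup\{*\}$ and a number $\zeta\le\eta$ such that*
$$\Pr[\sigma(A)=a]=(1-\zeta)H(a\mid A)\qquad(0\le A\le u,\ 0\le a\le m).$$
*The law of $\sigma$ is supported on at most $(u+2)^2$ maps, each taking at most $C\sqrt u$ values.*

*Proof.* Let $b_k(\cdot\,;t)$ be the mass function of $\mathrm{Bin}(k,t)$. Its maximum is within absolute constant factors of $(1+kV(t))^{-1/2}$. Take $t=A/u$, so that $A$ is a mode of $b_u(\cdot\,;t)$. Since $u-m\ge\varepsilon u/2$,
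$$H(a\mid A)=\frac{b_m(a;t)\,b_{u-m}(A-a;t)}{b_u(A;t)}\le Cb_m(a;t)\le Cb_m(a;a/m)\le\frac{C}{\sqrt{1+a(m-a)/m}}.$$
Put $\nu(a)=\max_AH(a\mid A)$ and $S=\sum_a\nu(a)$. Then $1\le S\le C\sqrt u$.

Draw $k=\lceil S\ln(1/\eta)\rceil$ proposals $a_i\sim\nu/S$ and uniform variables $U_i\in[0,1]$, all independently. Let $\sigma(A)$ be the first $a_i$ with $U_i\nu(a_i)<H(a_i\mid A)$, or $*$ if there is none. For every $A$, one trial accepts the value $a$ with probability $H(a\mid A)/S$. The identity follows with $\zeta=(1-1/S)^k$, and $\sigma$ takes at most $k+1$ values. The identity consists of $(u+1)(m+1)$ linear constraints on the law of $\sigma$, so Carathéodory's theorem gives the bound on the support. ∎

Fix one such law for every $(u,m)$.

**Definition 8 (Candidate).** A *candidate* on a training set consists of:

- disjoint nonempty subsets $S_1,S_2,S_1',S_2'$ of the training set;
- for $i=1,2$, an integer $1\le m_i\le(1-\varepsilon/2)|S_i|$ and a map $\sigma_i$ in the support of the law for $(|S_i|,m_i)$;
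- a number $s\in\mathcal S$.

Let $A_j,B_j$ count the ones at feature $j$ in $S_1,S_2$. The *bin* of $j$ is $z_j=(\sigma_1(A_j),\sigma_2(B_j))$. Let $\hat p_j$ be the average of all bits of $S_1'$ over all features in that bin, and define $\hat q_j$ likewise from $S_2'$. With $f_j,g_j$ the factors of $(\hat p_j,\hat q_j)$, put
$$F(x)=\prod_jf_j(x_j),\qquad G(x)=\prod_jg_j(x_j),\qquad D=\sum_j\bar d_s(\hat p_j,\hat q_j).$$
The candidate's classifier is $h(x)=\mathbf 1\{F(x)\ge e^D\}$.

Each candidate has at most $Cn$ bins and satisfies $F^{1-s}G^s\equiv e^D$. For large $n$ there are at most $5^nn^2(n+2)^4/\eta\le6^n$ candidates, whatever $K$ is.

### 3.2 The Score of a Candidate

If $F$ has mean near one under one population and $G$ under the other, then $h$ errs with probability at most about $e^{-D}$. The score checks these means without labels. Let $\lambda\le e^{-W}/2$ be a positive constant, chosen in Section 5, and let $r=\lceil\beta\eta n/4\rceil$.

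**Definition 9 (Score).** Put
$$T_f(x)=-\frac1\lambda\sum_j\ln\big(1-\lambda(f_j(x_j)-1)\big).$$
Let $t_f$ be the $r$-th smallest value of $T_f$ on the validation set, and define $T_g,t_g$ in the same way. Then $\mathsf{score}=D-\max(t_f,t_g)$.

**The estimator.** Set aside one random individual, the *anchor*. Split the others at random into $1/\eta$ folds of sizes as equal as possible. For each fold:

1. Use the cyclically next fold for validation and the remaining $1/\eta-2$ folds for training.
2. Take the classifier $h$ of a candidate with maximum score.
3. Put a member $x$ of the fold in the anchor's part exactly when $h(x)=h(\text{anchor})$.

Call the split *regular* if every fold has between $\frac34\eta N_i$ and $2\eta N_i$ members of population $i$, for $i=1,2$. By Hoeffding's inequality for sampling without replacement, this has probability at least $1-Ce^{-cn}$.

Through Section 5 we condition on the labels and on a regular split, and fix one fold. We also take $n$ and $\Lambda^-$ larger than a suitable constant, since Theorem 1 is otherwise trivial.

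**Theorem 10.** *With probability at least $1-Ce^{-c\min(n,\Lambda^-)}$, some candidate has $\mathsf{score}\ge(1-7\eta)\Lambda^-$.*

### 3.3 The Expected Divergence after Pooling

We now identify the candidate that proves Theorem 10. Set $m_i=\lfloor(1-\varepsilon)N_i\rfloor$ and $u_i=\lceil(1-\varepsilon/2)N_i\rceil$. The training set has at least $(1-\varepsilon/4)N_i$ members of population $i$. Without looking at their bits, choose among them disjoint sets with $|S_i|=u_i$ and $|S_i'|\ge\varepsilon\beta n/5$.

Draw $(p,q)\sim\pi$, $A\sim\mathrm{Bin}(u_1,p)$ and $B\sim\mathrm{Bin}(u_2,q)$. For fixed maps $\sigma_1,\sigma_2$, let $z=(\sigma_1(A),\sigma_2(B))$ and $(\bar p_z,\bar q_z)=\mathbf E[(p,q)\mid z]$.

**Proposition 11.** *For some $s\in\mathcal S$ and some admissible maps $\sigma_1,\sigma_2$,*
$$L:=K\,\mathbf E\,\bar d_s(\bar p_z,\bar q_z)\ge(1-5\eta)\Lambda^-.$$

*Proof.* Draw the maps independently from Lemma 7. The event that $z$ contains no $*$ has probability at least $(1-\eta)^2$ and is independent of $(p,q,A,B)$. Given this event, $(p,q,z)$ has the law of $(p,q,(a,b))$ in (2). By convexity and nonnegativity of $\bar d_s$,
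$$\mathbf E_\sigma L=K\,\mathbf E\,\bar d_s\big(\mathbf E[(p,q)\mid\sigma_1,\sigma_2,z]\big)\ge(1-\eta)^2K\,\mathbf E\,\bar d_s\big(\mathbf E[(p,q)\mid a,b]\big).$$
By Lemmas 6(iii) and 4, the right side is at least $(1-\eta)^3(1-2\eta)\Lambda^-$ for some $s\in\mathcal S$. Some pair of maps does at least as well as the average. ∎

We call the resulting candidate the *reference candidate*.

## 4 Proof Techniques for Concentration

The first lemma shows that a high score certifies a small error, for all candidates at once.

**Lemma 12.** *Let $C_0=20/(\lambda\beta\eta)$. With probability at least $1-e^{-n}$, every candidate with $\mathsf{score}>C_0$ has the following property. Under one naming of its two outputs, its classifier errs with probability at most $e^{C_0-\mathsf{score}}$ on a fresh individual from either population.*

*Proof.* Condition on the frequencies and the training set, and fix a candidate. For $y>0$ we have $1-\lambda(y-1)\le e^{-\lambda(y-1)}\le y^{-\lambda}$. So under either population,
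$$\mathbf Ee^{-\lambda T_f}=\prod_j\big(1-\lambda(\mathbf Ef_j-1)\big)\le(\mathbf EF)^{-\lambda}.$$
Put $m_F=\min(\mathbf E_PF,\mathbf E_QF)$. By Markov's inequality, each validation individual has $T_f\le\ln m_F-C_0$ with probability at most $e^{-\lambda C_0}$. These individuals are independent, so
$$\Pr[t_f\le\ln m_F-C_0]\le2^ne^{-\lambda C_0r}\le2^ne^{-5n}.$$
The same holds for $G$. Outside an event of probability $2\cdot12^ne^{-5n}\le e^{-n}$, all candidates therefore satisfy
$$m_F,\ m_G\le e^{D+C_0-\mathsf{score}}.$$

If $\mathsf{score}>C_0$, both minima are below $e^D$. Hölder's inequality gives $e^D\le(\mathbf EF)^{1-s}(\mathbf EG)^s$ under each population, so the two minima are attained at different populations. Under the first, $\Pr[F\ge e^D]\le m_Fe^{-D}$. Under the second, $\Pr[F<e^D]=\Pr[G>e^D]\le m_Ge^{-D}$. ∎

The second lemma shows that estimating all the bins has bounded total cost. Let $\tilde p_j$ be the average of the true frequencies $p_i$ over the bin of $j$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

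**Lemma 13.** *For the reference candidate, $\sum_j\mathrm{kl}(\hat p_j\|\tilde p_j)\le C$ with probability at least $1-e^{-n}$. The same holds for the second population.*

*Proof.* Condition on the frequencies and on the bits of $S_1\cup S_2$. This fixes the bins. For an average $\hat p$ of $k$ independent bits with $\mathbf E\hat p=\tilde p$, Theorem 1 of Hoeffding (1963) gives $\Pr[k\,\mathrm{kl}(\hat p\|\tilde p)\ge t]\le2e^{-t}$. Hence $\mathbf Ee^{k\,\mathrm{kl}(\hat p\|\tilde p)/2}\le3$. The bins are independent and number at most $Cn$, so
$$\mathbf E\exp\Big(\tfrac12|S_1'|\sum_j\mathrm{kl}(\hat p_j\|\tilde p_j)\Big)\le3^{Cn}.$$
Now apply Markov's inequality and $|S_1'|\ge\varepsilon\beta n/5$. ∎

## 5 Proof of Theorem 10

We show that the reference candidate has large $D$ and small $t_f,t_g$.

**Step 1: $D$ is large.** Let $\bar w_z$ be the maximizer and $\bar\alpha_z,\bar\alpha_z'$ the slopes belonging to $(\bar p_z,\bar q_z)$. For $z=z_j$, the inequality $\ln y\le y-1$ gives
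$$\bar d_s(\hat p_j,\hat q_j)\ge J(\bar w_z;\hat p_j,\hat q_j)\ge\bar d_s(\bar p_z,\bar q_z)-(1-s)\bar\alpha_z(\hat p_j-\bar p_z)-s\bar\alpha_z'(\hat q_j-\bar q_z).$$
Let $\bar x_j,\bar y_j$ be the averages of bit $j$ over $S_1',S_2'$. Within a bin, $\sum\hat p_j=\sum\bar x_j$ and $\sum\hat q_j=\sum\bar y_j$. Thus $D\ge\sum_jY_j$, where
$$Y_j=\bar d_s(\bar p_{z_j},\bar q_{z_j})-(1-s)\bar\alpha_{z_j}(\bar x_j-\bar p_{z_j})-s\bar\alpha'_{z_j}(\bar y_j-\bar q_{z_j}).$$
In both models the $Y_j$ are independent and bounded by a constant.

For a uniformly random index $j$, the triple $(p_j,q_j,z_j)$ has the law of $(p,q,z)$. Given $z_j=z$, the variable $\bar x_j\in[0,1]$ then has mean $\bar p_z$, and hence variance at most $V(\bar p_z)$. The same applies to $\bar y_j$. By Lemma 6, $\sum_j\mathbf EY_j=L$ and $\sum_j\mathbf EY_j^2\le CL$. Bernstein's inequality gives
$$\Pr[D<(1-\eta)L]\le e^{-cL}.\tag{4}$$

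**Step 2: $t_f$ and $t_g$ are small.** Condition on frequencies and training data for which $D\ge(1-\eta)L$ and the bounds of Lemma 13 hold. Put $\kappa_j=\mathrm{kl}(\hat p_j\|\tilde p_j)$ and $\Delta_j=|\hat p_j-\tilde p_j|$. The second derivative of $\mathrm{kl}$ in its first argument is $1/V$, so $\Delta_j^2\le2\kappa_j(V(\hat p_j)+\Delta_j)$. Therefore
$$\Delta_j\le\sqrt{2\kappa_jV(\hat p_j)}+2\kappa_j\le V(\hat p_j)+3\kappa_j.$$

For a fresh $x\sim P$, let $\xi_j=f_j(x_j)-1=\alpha_j(x_j-\hat p_j)$. The moments of $\xi_j$ are affine in $p_j$, and $\alpha_j,\hat p_j$ are constant on bins. So we may replace $p_j$ by $\tilde p_j$ when summing moments over $j$. Lemmas 6 and 13 and Cauchy–Schwarz give
$$\sum_j\mathbf E\xi_j\le\sum_j|\alpha_j|\Delta_j\le C(\sqrt D+1),\qquad\sum_j\mathbf E\xi_j^2\le\sum_j\alpha_j^2\big(V(\hat p_j)+\Delta_j\big)\le C(D+1).$$
For $|y|\le1/2$ we have $-\ln(1-y)\le y+y^2$ and $|\ln(1-y)|\le2|y|$. Hence, with $C$ independent of $\lambda$,
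$$\mathbf ET_f\le C(\sqrt D+1)+C\lambda(D+1),\qquad\mathrm{Var}\,T_f\le C(D+1).$$
Choose $\lambda$ so that $C\lambda\le\eta/4$. Since $D$ exceeds a large constant, Chebyshev's inequality gives $P(T_f\le\eta D)\ge3/4$.

The validation set contains at least $2r$ members of the first population. By Hoeffding's inequality, $t_f\le\eta D$ with probability at least $1-e^{-r/4}$. The same argument with $Q$ bounds $t_g$. On these events,
$$\mathsf{score}\ge(1-\eta)D\ge(1-\eta)^2L\ge(1-7\eta)\Lambda^-.$$
Adding the failure probabilities from this step, (4) and Lemma 13 proves the theorem. ∎

## 6 From Clustering to Classification

For the lower bound, we turn any clustering procedure into a supervised classifier that uses slightly more data.

**Lemma 14.** *Let the frequencies have any prior, and suppose an estimator has $\Pr[\mathrm{err}\le R]\ge\rho$, where $R\ge1$. Let $M,k$ be positive integers with $M\le\min_iN_i$ and $2R<n-2M$. From independent randomness and $N_i+(k-1)M$ labelled members of population $i$, for $i=1,2$, one can construct an event $\mathcal G$ and a classifier $h$ such that $\Pr[\mathcal G]\ge\rho/2$ and, for fresh $x\sim P$ and $y\sim Q$,*
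$$\Pr[\mathcal G,\ h(x)=2]+\Pr[\mathcal G,\ h(y)=1]\le\frac{56R}{\rho^2M}+8e^{-\rho^2k/128}.$$

*Proof.* Divide the data into a *core*, with $N_i-M$ members of population $i$, and $k$ *blocks*, each with $M$ members of both populations. A *run* shuffles the core with one block and calls the estimator, using a random seed attached to that block. It *succeeds* if some naming of the output contradicts at most $R$ labels. Since $2R<n-2M$, this naming is determined by the core alone.

A *$v$-run* is the same, except that the bit vector of the block's first member of population 1 is replaced by $v$. Its label is kept. Condition on the frequencies and the core, and define:

- $\varrho$, the probability that a run succeeds;
- $\chi(v)$, the probability that a $v$-run succeeds;
- $\chi_1(v)$, the probability that a $v$-run succeeds and puts $v$ in part 1.

We claim that
$$\mathbf E_P\chi=\varrho,\qquad\mathrm{Var}_P\,\chi\le\frac1{4M},\qquad\mathbf E_P(\chi-\chi_1)\le\frac RM,\qquad\mathbf E_Q\chi_1\le\frac{R+1}{M+1}.\tag{5}$$
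The first is immediate. For the second, the centred conditional expectations of the success indicator given each of the $M$ block members from $P$ are orthogonal projections with equal variance. The third follows from symmetry among those members.

For the fourth, if $v\sim Q$, the block has $M+1$ exchangeable vectors drawn from $Q$. Consider the event that some naming contradicts at most $R$ core labels and puts at most $R+1$ of these vectors in part 1. This event is symmetric in them and is implied by success. The claim follows.

Let $\hat\varrho$ and $\hat\chi_1(v)$ be the empirical versions of $\varrho$ and $\chi_1(v)$ over the $k$ blocks. Put $\mathcal G=\{\hat\varrho\ge\rho/2\}$, and let $h(v)=1$ exactly when $\hat\chi_1(v)\ge\rho/8$. Since $\mathbf E\hat\varrho\ge\rho$, we have $\Pr[\mathcal G]\ge\rho/2$.

For a fresh input, both empirical values are within $\rho/16$ of their means, except with probability $4e^{-\rho^2k/128}$. Suppose they are, and that $\mathcal G$ holds. Then $\varrho\ge7\rho/16$. An error on $x$ forces $\varrho-\chi_1(x)>\rho/4$, so either $\varrho-\chi(x)>\rho/8$ or $\chi(x)-\chi_1(x)>\rho/8$. An error on $y$ forces $\chi_1(y)\ge\rho/16$. By (5), these three events have total probability at most
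$$\frac{16}{\rho^2M}+\frac{8R}{\rho M}+\frac{16(R+1)}{\rho M}\le\frac{56R}{\rho^2M}.\qquad∎$$

We also need a lower bound for testing, proved in Appendix B.

**Lemma 15.** *Let $P',Q'$ be product distributions with $|p_j'-q_j'|\le1-\beta$ for all $j$, and let $\Psi=\sup_s\sum_jd_s(p_j',q_j')$. Then*
$$\sum_x\min(P'(x),Q'(x))\ge\exp\big(-\Psi/(1-\eta)-C\sqrt\Psi\big).$$

## 7 Putting Things Together

**Proof of Theorem 1.** Call a fold *good* if its selected classifier, suitably named, has error at most $\delta=e^{-(1-8\eta)\Lambda^-}$ on both populations. By Theorem 10 and Lemma 12, all folds are good with probability at least $1-Ce^{-c\min(n,\Lambda^-)}$.

Given the frequencies, labels and split, each classifier is independent of its own fold and of the anchor. So the classifier of some good fold errs on the anchor with probability at most $\delta/\eta$. The expected number of errors made within good folds is at most $n\delta$. By Markov's inequality, this number exceeds $ne^{-(1-\varepsilon)\Lambda^-}$ with probability at most $e^{-(\varepsilon-8\eta)\Lambda^-}$. When all folds are good and no classifier errs on the anchor, this number bounds $\mathrm{err}$. ∎

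**Proof of Theorem 2.** Let $\mu$ be the law of the list of frequency pairs. In (a), $\mu=\pi^{\otimes K}$. In (b), $\mu$ is $\pi^{\otimes K}$ conditioned on having empirical distribution $\pi$. That event has probability at least $(K+1)^{-|\mathrm{supp}\,\pi|}$ (Cover and Thomas, 2006, Theorem 11.1.4). In both cases $\mathrm{KL}(\mu\|\pi^{\otimes K})\le R$.

Suppose $\Pr[\mathrm{err}\le R]\ge\rho>0$ along a subsequence. Note that $\ell\le\ln n$ and $R=o(n)$. Apply Lemma 14 with
$$k=\lceil\ell^2\rceil,\qquad I=\lfloor\varepsilon\beta n/2\rfloor,\qquad M=\lfloor I/k\rfloor.$$
Its error bound is $O(\ell^2e^{-(1+\varepsilon)\ell})$.

For $0\le t\le I$, let $\mathcal D_t$ be the labelled data of that lemma together with $t$ more members of each population. It has at most $(1+\varepsilon)N_i$ members of population $i$. The relative entropy between the laws of $\mathcal D_t$ under $\mu$ and under $\pi^{\otimes K}$ lies in $[0,R]$. So for some $t<I$, it increases by at most $R/I$ from $t$ to $t+1$.

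Fix this $t$. Let $P^\mu,Q^\mu$ be the laws of a fresh member of each population given $\mathcal D_t$, under the prior $\mu$. Let $P',Q'$ be the same laws under $\pi^{\otimes K}$. Expectations below are under $\mu$. By the chain rule,
$$\mathbf E\,\mathrm{KL}(P^\mu\|P')\le R/I,\qquad\mathbf E\,\mathrm{KL}(Q^\mu\|Q')\le R/I.$$
Since $\sum_x(\sqrt{P^\mu(x)}-\sqrt{P'(x)})^2\le\mathrm{KL}(P^\mu\|P')$, every set $E$ satisfies $P'(E)\le2P^\mu(E)+2\,\mathrm{KL}(P^\mu\|P')$. The same holds for $Q'$. Therefore
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\sum_x\min(P',Q')\Big]\le\mathbf E\big[\mathbf 1_{\mathcal G}\big(P'(h=2)+Q'(h=1)\big)\big]=O\big(\ell^2e^{-(1+\varepsilon)\ell}\big).\tag{6}$$

On the other hand, $P',Q'$ are product distributions whose frequencies $p_j',q_j'$ are posterior means as in (2). For each $s$, the sum $\sum_jd_s(p_j',q_j')$ has independent terms in $[0,\ln(1/\beta)]$ and mean at most $\Lambda^+\le\ell$. In (b) this holds conditionally on the order of the features.

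By Chebyshev's inequality on $\mathcal S$ and Lemma 4, $\Psi\le(1+\eta)\ell/(1-2\eta)$ with probability $1-o(1)$. By Lemma 15, the left side of (6) is then at least $(\rho/2-o(1))e^{-(1+\varepsilon/2)\ell}$. This is a contradiction as $\ell\to\infty$. ∎

**Proof of Corollary 3.** The inequality $e^{-2d_{1/2}(p,q)}\le1-(p-q)^2$ gives $d_{1/2}(p,q)\ge(p-q)^2/2$. By Cauchy–Schwarz, every function $\varphi(a,b)$ satisfies
$$\Lambda(m,m)\ge\frac K2\,\mathbf E\big(\mathbf E[p-q\mid a,b]^2\big)\ge\frac K2\cdot\frac{(\mathbf E[(p-q)\varphi])^2}{\mathbf E\varphi^2}.\tag{7}$$
For $\varphi=(a-b)/m$ we have $\mathbf E[(p-q)\varphi]=\gamma$ and $\mathbf E\varphi^2\le\gamma+1/(2m)$. Thus $\Lambda(m,m)\ge K/(2/\gamma+1/(m\gamma^2))$.

Flip every input bit independently with a small constant probability $\varepsilon'$. This enforces (1) with $\beta=2\varepsilon'$ and multiplies $\gamma$ by $(1-2\varepsilon')^2$. Apply Theorem 1 with parameter $\varepsilon'$. If $\varepsilon'$ is small in terms of $\varepsilon$, then (3) gives $(1-\varepsilon')\Lambda^->\ln2N$ for large $N$. ∎

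## References

- M. Azizyan, A. Singh, L. Wasserman (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. *NeurIPS*.
- A. Blum, A. Coja-Oghlan, A. Frieze, S. Zhou (2009). Separating populations with wide data: a spectral analysis. *Electron. J. Stat.* 3.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Stat.* 48.
- K. Chaudhuri, E. Halperin, S. Rao, S. Zhou (2007). A rigorous analysis of population stratification with limited data. *SODA*.
- T. Cover, J. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- L. Dicker, S. Zhao (2016). High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. *Biometrika* 103.
- M. Dreveton, A. Gözeten, M. Grossglauser, P. Thiran (2024). Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.
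- C. Giraud, N. Verzelen (2019). Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.
- E. Greenshtein, J. Park (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *JMLR* 10.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- J. Jin, Z. T. Ke, W. Wang (2017). Phase transitions for high dimensional clustering and related problems. *Ann. Statist.* 45.
- Z. Lyu, Y. Gu (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.
- M. Ndaoud (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
- M. Ndaoud, S. Sigalla, A. Tsybakov (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Inf. Theory* 68.
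- H. Robbins (1956). An empirical Bayes approach to statistics. *Third Berkeley Symposium*.
- M. Royer (2017). Adaptive clustering through semidefinite programming. arXiv:1705.06615.
- C. Shannon, R. Gallager, E. Berlekamp (1967). Lower bounds to error probability for coding on discrete memoryless channels I. *Inform. Control* 10.
- I. Waudby-Smith, A. Ramdas (2024). Estimating means of bounded random variables by betting. *JRSS B* 86.
- Y. Yang, A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- S. Zhou (2008). Learning balanced mixtures of discrete distributions with small sample. arXiv:0802.1244.
- S. Zhou (2023). Semidefinite programming on population clustering: a global analysis. arXiv:2301.00344.
- Z. Zhou, A. Amini (2020). Optimal bipartite network clustering. *JMLR* 21.

## Appendix A. Proof of Lemma 6

(i) Each $J(w;\cdot,\cdot)$ is convex, $J(0;p,q)=0$, and $|J|\le|w|$. The identity for $f^{1-s}g^s$ follows by substitution. Each factor has mean one, and its two values have ratio at most $e^W$. This gives the remaining bounds.

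(ii) Put
$$p_w=\frac{pe^{-sw}}{1-p+pe^{-sw}},\qquad q_w=\frac{qe^{(1-s)w}}{1-q+qe^{(1-s)w}}.$$
Then $J'=s(1-s)(p_w-q_w)$. On $[-W,W]$,
$$-J''=s^2(1-s)V(p_w)+s(1-s)^2V(q_w)\ge\eta^3e^{-W}(V(p)+V(q)).$$
Strong concavity at the maximizer $w$ gives $\bar d_s=J(w)-J(0)\ge cw^2(V(p)+V(q))$. By the mean value theorem, $|\alpha|,|\alpha'|\le e^W|w|$.

(iii) The case $p=q$ is trivial. Exchanging the symbols $0$ and $1$ if necessary, assume $p>q$. Let $w^*=\ln\frac{p(1-q)}{q(1-p)}\in(0,\infty]$. The function $J$ increases on $[0,w^*)$, and substitution shows that its limit at $w^*$ is $d_s$. So we may assume $w^*>W$.

Either $1-p\ge\beta/2$ or $q\ge\beta/2$. The substitution $(p,q,s)\mapsto(1-q,1-p,1-s)$ preserves $J$ and exchanges these cases, so assume the first. Then $q\le2pe^{-W}/\beta$ and $p_w\le2pe^{-sw}/\beta$. For large $W$ and $0\le w\le1$, we have $p_w-q_w\ge p/e-eq\ge p/4$. Integrating $J'$ gives
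$$\bar d_s\ge s(1-s)\frac p4,\qquad d_s-\bar d_s\le s(1-s)\frac{2pe^{-\eta W}}{\beta\eta}.$$
Take $W$ large enough that the second bound is at most $\eta$ times the first. ∎

## Appendix B. Proof of Lemma 15

Let $\psi(s)=\sum_jd_s(p_j',q_j')$, and let $s$ maximize $\psi$ on $[\eta,1-\eta]$. Then $\nu=e^{\psi(s)}P'^{1-s}Q'^s$ is a product distribution. On its support put $Z=\ln(P'/Q')$, so that $\mathbf E_\nu Z=\psi'(s)$. The function $k(z)=\max(-sz,(1-s)z)$ is 1-Lipschitz, and Jensen's inequality gives
$$\sum_x\min(P',Q')=e^{-\psi(s)}\mathbf E_\nu e^{-k(Z)}\ge\exp\Big(-\Psi-k(\psi'(s))-\sqrt{\mathrm{Var}_\nu Z}\Big).$$
If $\psi'(s)<0$, then $s=\eta$, and concavity and nonnegativity give $|\psi'(s)|\le\Psi/(1-\eta)$. The case $\psi'(s)>0$ is symmetric. Hence $k(\psi'(s))\le\eta\Psi/(1-\eta)$.

For $t\ge0$ we have $t^2e^{-\eta t}\le C(1-e^{-t/2})^2$. So $y^{1-s}y'^s\ln^2(y/y')\le C(\sqrt y-\sqrt{y'})^2$ for all $y,y'>0$. Each coordinate of $\nu$ has normalizing constant at least $\beta$. Therefore
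$$\mathrm{Var}_\nu Z\le C\sum_j\big(1-e^{-d_{1/2}(p_j',q_j')}\big)\le C\Psi.\qquad∎$$

## Appendix C. The Examples

We work in the random model with $N_1=N_2=N$.

**Case 1: weak common features.** Let $m/N\to t>0$ and $Y=2(a-b)/\sqrt{2m}$. Given $\xi$, the variable $Y$ converges in law to $\sqrt t\,\xi+Z$. Up to a term free of $\xi$, the log-likelihood is $\sqrt t\,Y\xi-t\xi^2/2+o(1)$, uniformly for bounded $Y$. Also $d_s(p,q)=(2+o(1))s(1-s)(p-q)^2$ uniformly in $s$ as $p,q\to1/2$. Since $\xi$ is bounded,
$$\Lambda(m,m)\sim\frac K{4N}\,\mathbf E\big(\mathbf E[\xi\mid\sqrt t\,\xi+Z]^2\big).$$
The expectation is continuous in $t$, so Theorems 1 and 2 give the stated threshold. Cauchy–Schwarz gives $\omega\ge\tau^2/(1+\tau)$. Equality would make the bounded posterior mean a nonzero multiple of $\xi+Z$, which is impossible.

**Case 2: private alleles.** Let $(p,q)$ be $(\theta,0)$ or $(0,\theta)$ with equal probability. If $a+b>0$, the pair is determined. Otherwise the two posterior means agree. Hence
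$$\Lambda(m,m)=\frac K2\big(1-(1-\theta)^m\big)\ln\frac1{1-\theta},$$
and $\theta=1/N$ gives the table entry.

**Case 3: few informative features.** Put $\delta^2=10\ln N/N$, and use (7) with $\varphi=\mathrm{sign}(a-b)\mathbf 1\{|a-b|\ge m\delta/2\}$. For $m\ge N/2$, Hoeffding's inequality shows that $(a-b)/m$ is within $\delta/2$ of $p-q$, except with probability $2N^{-5/4}$. So $\mathbf E[(p-q)\varphi]\sim\delta/N$ and $\mathbf E\varphi^2\sim1/N$. This gives $\Lambda(m,m)\ge(5-o(1))K\ln N/N^2$.

**The slack in the sample size is needed.** Let $(p,q)=(3/4,1/4)$ with probability $t=(2/3)^n$, and $(1/2,1/2)$ otherwise. Take $K=\lceil\sqrt n\,(9/5)^n\rceil$.

Let $U$ be the likelihood ratio of the $n$ labelled bits of an informative feature against the uniform law. Then $tU\le1$, and $\mathbf E_0U^2=(5/4)^n$ under the uniform law. By (7),
$$\Lambda(N,N)\ge\frac K8\,\mathbf E_0\frac{t^2U^2}{1-t+tU}\ge\frac{\sqrt n}{16}\gg\ln n.$$
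Given the labels, however, the features are independent, and each has $\chi^2$-divergence at most $(5/9)^n$ from the uniform law. The mutual information between labels and data is therefore at most $\sqrt n+1$. By Fano's inequality, exact recovery has probability $o(1)$. So $\Lambda^-$ cannot be replaced by $\Lambda(N_1,N_2)$ in Theorem 1.
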